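\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct[:]{(}{)}{,}{a}{}{,}
\usepackage[top=30truemm,bottom=30truemm,left=20truemm,right=20truemm]{geometry}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\R}{\mathbb{R}}
\providecommand{\keywords}[1]{\textbf{\textit{Keywords:}} #1}

\title{Finite-sample predictive dominance of the reference prior\\ for Gaussian correlation matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider prediction in the Gaussian model $\mathrm{N}_p(0,\Sigma)$ with no restriction on $\Sigma$.
Dividing the Jeffreys prior by $|I+\Sigma\circ\Sigma^{-1}|^{1/2}$ gives the reference prior of Chang and Eaves, which shrinks the correlations and depends neither on the units nor on the order of the variables.
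Okudo and Sei showed that the same factor improves prediction asymptotically in models with circulant correlation.
We prove that, in the unrestricted model, the reference prior has strictly smaller Kullback--Leibler risk than the Jeffreys prior for every $\Sigma$, every dimension $p\ge2$, every sample size $n\ge p$ and every number of future observations.
The proof rests on a sharp integral inequality on the sphere.
For one future observation, the coefficient of $n^{-2}$ in the risk reduction is at least $p(p-1)/4$ at every $\Sigma$, and no other power of the shrinkage factor guarantees as much.
\end{abstract}

\vspace{0.5cm}

\keywords{Bayesian prediction, correlation matrix, reference priors, shrinkage priors, Wishart distribution}

\section{Introduction}
\label{sec:intro}

This paper is about priors that improve Gaussian prediction by shrinking correlations.
For the mean of $\mathrm{N}_p(\mu,I_p)$, superharmonic priors improve on the Jeffreys prior at every sample size \citep{george2006}.
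For general regular models, \cite{komaki2006} obtained the corresponding asymptotic result.
Fewer exact results are available for the covariance matrix of $\mathrm{N}_p(0,\Sigma)$.
Right invariant priors dominate the Jeffreys prior, but they depend on an ordering of the variables; see \cite{komaki2002} and \cite{oda2023}.
For $p=2$, \cite{komaki2009} studied superharmonic priors, and \cite{sei2022} proved minimaxity for a scale- and permutation-invariant prior that shrinks the correlation coefficient.

For general $p$, \cite{okudo2025} considered $\Sigma=D_\alpha RD_\alpha$, where $D_\alpha=\mathrm{diag}(\alpha_1,\dots,\alpha_p)$ and $R$ is circulant with log-linear spectrum.
They showed that the Jeffreys prior of this model is asymptotically improved when it is multiplied by
\begin{align}
 f(\Sigma)=|I+R\circ R^{-1}|^{-1/2}=|I+\Sigma\circ\Sigma^{-1}|^{-1/2},
 \label{eq:f}
\end{align}
where $\circ$ is the entrywise product.
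Their argument uses the circulant structure twice: it makes $\alpha$ and $R$ orthogonal in the Fisher metric, and it diagonalizes $R\circ R^{-1}$.

We remove the structure on $R$ and do not take a limit in the sample size.
On the set of all positive definite matrices, we compare the priors
\begin{align}
 \pi_J(\Sigma)=|\Sigma|^{-(p+1)/2}
 \quad\text{and}\quad
 \pi_S(\Sigma)=f(\Sigma)\,\pi_J(\Sigma).
 \label{eq:priors}
\end{align}
The first is the Jeffreys prior.
The second is the reference prior that \cite{chang1990} derived for a correlation matrix with the scales as nuisance parameters; see also \cite{yang1994}.
For $p=2$ it is the prior of \cite{sei2022}.
For $p\ge3$ we know of no earlier dominance result for it in this model, even an asymptotic one.

The prediction problem is the following.
We observe $x^n=\{x(1),\dots,x(n)\}$ and predict $y^m=\{x(n+1),\dots,x(n+m)\}$, where the $x(i)$ are independent with distribution $\mathrm{N}_p(0,\Sigma)$.
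A prior $\pi$ gives the Bayesian predictive density
\[
 \hat p_\pi(y^m\mid x^n)=\int p(y^m;\Sigma)\,\pi(\Sigma\mid x^n)\,d\Sigma,
\]
whose Kullback--Leibler (KL) risk is
\[
 \mathcal R_{n,m}(\Sigma,\pi)=E_\Sigma\left[\log\frac{p(y^m;\Sigma)}{\hat p_\pi(y^m\mid x^n)}\right].
\]
We write $\hat p_J$ and $\hat p_S$ for the densities based on (\ref{eq:priors}).
The Jeffreys posterior is almost surely proper if and only if $n\ge p$.

Our main result is that $\mathcal R_{n,m}(\Sigma,\pi_S)<\mathcal R_{n,m}(\Sigma,\pi_J)$ for all $\Sigma$ whenever $n\ge p\ge2$ and $m\ge1$.
Deleting one observation changes the sum of squares matrix by a matrix of rank one.
We use this to reduce the comparison to a mean value inequality for $f$ over rank-one perturbations of $\Sigma$.
For $p\ge3$ these perturbations fill only a lower-dimensional part of a geodesic sphere, even when the overall scale is ignored.
The usual mean value property of superharmonic functions therefore does not apply, and most of the work is to prove the inequality directly.

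Section~\ref{sec:prior} writes $\pi_S$ as a mixture and derives the dominance from an integral inequality.
Section~\ref{sec:ineq} proves that inequality.
Section~\ref{sec:opt} evaluates the size of the improvement and shows that the exponent in (\ref{eq:f}) is optimal for the worst-case asymptotic gain.

\section{Dominance of the shrinkage prior}
\label{sec:prior}

We write $|\cdot|$ for the determinant of a matrix and for the length of a vector.
The Frobenius norm is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\rm op}$, and $[A,B]=AB-BA$.
If $M$ is a $q\times q$ positive definite matrix and $u$ is uniform on the unit sphere of $\R^q$, the Gaussian integral in polar coordinates gives
\begin{align}
 E\left[(u^\top Mu)^{-q/2}\right]=|M|^{-1/2}.
 \label{eq:sphere}
\end{align}

Let $G(\Sigma)=I+\Sigma\circ\Sigma^{-1}$.
This is the Fisher information matrix for $(\log\alpha_1,\dots,\log\alpha_p)$ when $R$ is fixed.
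We first express $f=|G|^{-1/2}$ through one direction of scaling at a time.

\begin{lem}
\label{lem:mixture}
Let $\Sigma=LL^\top$ and $0\neq\xi\in\R^p$.
Write $X=L^{-1}D_\xi L$ as $B+\Omega$ with $B$ symmetric and $\Omega$ skew-symmetric.
Then
\begin{align}
 \xi^\top G(\Sigma)\xi=|\xi|^2+\|X\|^2=2\|B\|^2,\qquad \|\Omega\|<\|B\|.
 \label{eq:form}
\end{align}
If $\xi$ is uniform on the unit sphere of $\mathbf 1^\perp$, where $\mathbf 1=(1,\dots,1)^\top$, then
\begin{align}
 f(\Sigma)=2^{-1/2}E_\xi\left[\{\xi^\top G(\Sigma)\xi\}^{-(p-1)/2}\right].
 \label{eq:mixture}
\end{align}
\end{lem}

\begin{proof}
We have
\[
 \|B\|^2+\|\Omega\|^2=\|X\|^2=\tr(\Sigma^{-1}D_\xi\Sigma D_\xi)=\xi^\top(\Sigma\circ\Sigma^{-1})\xi,
 \qquad
 \|B\|^2-\|\Omega\|^2=\tr X^2=|\xi|^2,
\]
which gives (\ref{eq:form}).
The rows of $\Sigma\circ\Sigma^{-1}$ sum to one, so $G\mathbf 1=2\cdot\mathbf 1$.
Applying (\ref{eq:sphere}) to the restriction of $G$ to $\mathbf 1^\perp$ gives (\ref{eq:mixture}).
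\end{proof}

In particular $0<f\le1$.
The following inequality is proved in Section~\ref{sec:ineq}.

\begin{thm}
\label{thm:ineq}
Let $p\ge2$.
Let $B$ be a symmetric and $\Omega$ a skew-symmetric real $p\times p$ matrix with $\|\Omega\|^2\le\|B\|^2=2$.
For $\eta\in\R$ put $s=\sinh\eta$ and $c=\cosh\eta$.
For a unit vector $u$ put $b=(I-uu^\top)Bu$ and
\begin{align}
 Q(u)=1-|b|^2+|cb+s\Omega u|^2 .
 \label{eq:Q}
\end{align}
If $u$ is uniform on the unit sphere of $\R^p$, then $E[Q(u)^{-(p-1)/2}]\le1$.
\end{thm}

\begin{lem}
\label{lem:mean}
Let $L$ be nonsingular, $\eta\in\R$, and let $u$ be uniform on the unit sphere of $\R^p$. Then
\begin{align}
 E\left[f\bigl(L\,e^{2\eta uu^\top}L^\top\bigr)\right]\le f(LL^\top).
 \label{eq:mean}
\end{align}
\end{lem}

\begin{proof}
By (\ref{eq:mixture}), it suffices to prove the same inequality for $(\xi^\top G\xi)^{-(p-1)/2}$ with $\xi$ fixed.
We rescale $\xi$ so that $\|B\|^2=2$.
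Replacing $L$ by $Le^{\eta uu^\top}$ replaces $X$ by $e^{-\eta uu^\top}Xe^{\eta uu^\top}$.
In the decomposition $\R u\oplus u^\perp$, the diagonal blocks of $X$ are unchanged.
The off-diagonal blocks $b+\Omega u$ and $(b-\Omega u)^\top$ are multiplied by $e^\eta$ and $e^{-\eta}$, respectively.
Hence the off-diagonal block of the symmetric part changes from $b$ to $cb+s\Omega u$.
By (\ref{eq:form}), $\xi^\top G\xi$ is multiplied by $Q(u)$, and Theorem~\ref{thm:ineq} applies.
\end{proof}

We now obtain the main result.

\begin{thm}
\label{thm:main}
Let $n\ge p\ge2$ and $m\ge1$.
For every positive definite $\Sigma$,
\begin{align}
 E_\Sigma\left[\frac{\hat p_J(y^m\mid x^n)}{\hat p_S(y^m\mid x^n)}\right]\le1
 \qquad\text{and}\qquad
 \mathcal R_{n,m}(\Sigma,\pi_S)<\mathcal R_{n,m}(\Sigma,\pi_J).
 \label{eq:main}
\end{align}
\end{thm}

\begin{proof}
Let $Z$ be a random positive definite matrix whose law is invariant under orthogonal conjugation.
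For nonnegative functions $h$ define
\[
 (A_Zh)(LL^\top)=E[h(LZL^\top)].
\]
This does not depend on the choice of the factor $L$.
For independent $Z$ and $Z'$ of this kind, $A_ZA_{Z'}=A_{Z^{1/2}Z'Z^{1/2}}$.
The matrices $Z^{1/2}Z'Z^{1/2}$ and $Z'^{1/2}ZZ'^{1/2}$ have orthogonally invariant laws and the same eigenvalues.
They therefore have the same law, and the operators commute.

Let $S_n=\sum_{i\le n}x(i)x(i)^\top$, and let $W_n$ be a Wishart matrix with $n$ degrees of freedom and identity scale.
Given $S_n=S$, the Jeffreys posterior of $\Sigma$ is the law of $S^{1/2}W_n^{-1}S^{1/2}$.
Thus the ratio of the marginal densities of $x^n$ under $\pi_S$ and $\pi_J$ is $h_n(S_n)$, where
\[
 h_n=A_{W_n^{-1}}f .
\]
The function $h_n$ is continuous and $0<h_n\le1$.
In particular the posterior under $\pi_S$ is proper, and
\begin{align}
 \frac{\hat p_J(y^m\mid x^n)}{\hat p_S(y^m\mid x^n)}=\frac{h_n(S_n)}{h_{n+m}(S_{n+m})}.
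 \label{eq:ratio}
\end{align}

The $(n+1)\times p$ matrix with rows $x(i)^\top S_{n+1}^{-1/2}$ is uniform on the Stiefel manifold and independent of $S_{n+1}$.
If $w^\top$ is its last row, then $w$ is spherically symmetric and
\begin{align}
 S_n=S_{n+1}^{1/2}\,Z\,S_{n+1}^{1/2},\qquad Z=I-ww^\top .
 \label{eq:beta}
\end{align}
Since $n\ge p$, we have $|w|<1$ almost surely.
Both $Z$ and $Z^{-1}$ have the form $e^{2\eta uu^\top}$ with $u$ uniform and independent of $\eta$.
Lemma~\ref{lem:mean} gives $A_Zf\le f$ and $A_{Z^{-1}}f\le f$.
Inverting (\ref{eq:beta}) at $\Sigma=I$ gives $A_{W_n^{-1}}=A_{W_{n+1}^{-1}}A_{Z^{-1}}$.
Therefore
\[
 A_Zh_n=A_{W_{n+1}^{-1}}A_ZA_{Z^{-1}}f\le A_{W_{n+1}^{-1}}f=h_{n+1}.
\]
By (\ref{eq:beta}), this says that $E_\Sigma[h_n(S_n)\mid S_{n+1}]\le h_{n+1}(S_{n+1})$.
The sequence $(S_n)$ is Markov, so iteration gives $E_\Sigma[h_n(S_n)\mid S_{n+m}]\le h_{n+m}(S_{n+m})$.
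With (\ref{eq:ratio}), this proves the first inequality in (\ref{eq:main}).

The risk of $\hat p_J$ is finite, because $\log\hat p_J$ is an affine function of $\log|S_n|$ and $\log|S_{n+m}|$.
Since $\log t<t-1$ for $t\ne1$, the second inequality follows unless the ratio (\ref{eq:ratio}) equals one almost surely.

Suppose that it does.
By continuity, $h_{n+m}(S+yy^\top)=h_n(S)=h_{n+m}(S)$ for all positive definite $S$ and all $y$.
Any two positive definite matrices have a common upper bound, which is reached from each by finitely many rank-one additions.
Hence $h_{n+m}$ is a positive constant.
On the other hand, (\ref{eq:form}) gives $f(LVL^\top)\le \mathrm{cond}(V)^{p/2}f(LL^\top)$ for positive definite $V$, where $\mathrm{cond}(V)$ is the ratio of its extreme eigenvalues.
By dominated convergence, $h_{n+m}(S)\to0$ along every sequence with $f(S)\to0$.
Such sequences exist, because $f^2=2^{-p}(1-\rho^2)$ when one correlation equals $\rho$ and the others vanish.
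This is a contradiction.
\end{proof}

\begin{cor}
Consider $\mathrm{N}_p(\mu,\Sigma)$ with both parameters unknown, and let $p\ge2$, $n\ge p+1$ and $m\ge1$.
The predictive density based on $\pi_S(\Sigma)\,d\mu\,d\Sigma$ has strictly smaller KL risk at every $(\mu,\Sigma)$ than the one based on $\pi_J(\Sigma)\,d\mu\,d\Sigma$.
\end{cor}

\begin{proof}
After $\mu$ is integrated out, the ratio of the marginal densities is $h_{n-1}$ evaluated at the centered sum of squares matrix.
By the Helmert transformation, the centered matrices for sample sizes $n$ and $n+m$ have the joint law of $(S_{n-1},S_{n+m-1})$.
Thus the risk difference is that of Theorem~\ref{thm:main} with $n-1$ in place of $n$.
\end{proof}

\section{An integral inequality on the sphere}
\label{sec:ineq}

In this section we prove Theorem~\ref{thm:ineq}.
The function $Q$ is quartic in $u$.
We make it quadratic by introducing one real variable $z$, so that (\ref{eq:sphere}) turns the expectation into an integral of a determinant over $z$.
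We then bound the determinant below by a product of $p$ quadratic factors and apply H\"older's inequality.
Standard facts on majorization and principal angles are taken from \cite{marshall2011} and \cite{bhatia1997}.

\subsection{Three matrix inequalities}

\begin{lem}
\label{lem:triangular}
Let $H$ be positive definite and $Y$ real, both $q\times q$.
There are $l_j>0$ and $z_j\in\R$ such that $\prod_j l_j^2=|H|$ and
\[
 |H+(Y-zI)^\top(Y-zI)|\ge\prod_{j=1}^q\{l_j^2+(z-z_j)^2\}\qquad(z\in\R).
\]
\end{lem}

\begin{proof}
Choose a unitary basis in which $Y$ is upper triangular, with diagonal entries $\mu_j$.
In this basis write $H=C^*C$, where $C$ is upper triangular with diagonal entries $l_j>0$.
The left side is the Gram determinant of the columns of $\binom{C}{Y-zI}$.
The $j$-th column has entries $l_j$ and $\mu_j-z$ in two rows where all the earlier columns vanish.
Its squared distance from their span is therefore at least $l_j^2+|\mu_j-z|^2$.
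Take $z_j=\operatorname{Re}\mu_j$.
\end{proof}

\begin{lem}
\label{lem:imag}
Let $A$ be symmetric and $K$ skew-symmetric, both real and $2k\times2k$.
Let the eigenvalues of $K$ be $\pm\sqrt{-1}\,\nu_j$ with $\nu_1\ge\dots\ge\nu_k>0$, and suppose that $\nu_k^2>\|A\|^2/2$.
Then the eigenvalues $\mu_j$ of $A+K$ satisfy
\[
 \prod_{j=1}^{2k}|\operatorname{Im}\mu_j|\ge\nu_1^2\cdots\nu_{k-1}^2\,(\nu_k^2-\|A\|^2/2).
\]
\end{lem}

\begin{proof}
Write the imaginary parts as $\pm t_1,\dots,\pm t_k$ with $t_1\ge\dots\ge t_k\ge0$.
They are the diagonal entries of the Hermitian matrix $K/\sqrt{-1}$ in a unitary basis that triangularizes $A+K$.
Hence they are majorized by the numbers $\pm\nu_j$, and it follows that $\sum_{j\le l}t_j^2\le\sum_{j\le l}\nu_j^2$ for $l\le k$.
Also
\[
 2\sum_jt_j^2\ge-\tr(A+K)^2=2\sum_j\nu_j^2-\|A\|^2 .
\]
Subtraction gives $\sum_{j>l}t_j^2\ge\sum_{j>l}\nu_j^2-\|A\|^2/2$ for $0\le l<k$.
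Thus $(t_j^2)$ is weakly supermajorized by $(\nu_1^2,\dots,\nu_{k-1}^2,\nu_k^2-\|A\|^2/2)$.
The claim follows because the logarithm is increasing and concave.
\end{proof}

The next lemma uses a variant of the known bounds for commutators in terms of the spectral spread; see \cite{massey2021}.

\begin{lem}
\label{lem:gamma}
Let $A$ be symmetric with $\delta=\|A\|^2/2\le1$, and let $\Theta$ be skew-symmetric with $\theta=\|\Theta\|_{\rm op}<1$.
Then $\Gamma=I+\Theta^\top\Theta+[A,\Theta]$ satisfies
\[
 0\prec\Gamma\preceq(1+\theta)^2I,\qquad |\Gamma|^{1/2}\ge1+\theta^2(1-2\delta).
\]
\end{lem}

\begin{proof}
Let $q$ be the size of the matrices and $\lambda_1\ge\dots\ge\lambda_q$ the eigenvalues of $A$.
Put $a_i=(\lambda_i-\lambda_{q+1-i})/2$, so that $\sum_{i\le q/2}a_i^2\le\delta$.
Let $H=I+\Theta^\top\Theta$.
The matrix $O=(I+\Theta)H^{-1/2}$ is orthogonal, and
\[
 \Gamma=H^{1/2}(I+N)H^{1/2},\qquad N=\tfrac12(O^\top AO-OAO^\top).
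\]
For an orthogonal projection $P$ of rank $j$,
\[
 \tr(PN)=\tfrac12\tr\{A(OPO^\top-O^\top PO)\}.
\]
The matrix $O^2$ maps the range of $O^\top PO$ onto that of $OPO^\top$, and it moves every vector by an angle of at most $2\arctan\theta<\pi/2$.
The sines of the principal angles between these ranges are therefore at most $\sigma=2\theta/(1+\theta^2)<1$.
The nonzero eigenvalues of $OPO^\top-O^\top PO$ are these sines with both signs, and there are at most $\min(j,q-j)$ such pairs.
The trace inequality for symmetric matrices gives
\[
 \tr(PN)\le\sigma\sum_{i\le\min(j,q-j)}a_i=\sigma\sum_{i\le j}a_i .
\]
Since $\tr N=0$, the eigenvalues of $N$ are majorized by $(\sigma a_1,\dots,\sigma a_q)$.
They lie in $[-\sigma,\sigma]$, so $0\prec\Gamma\preceq(1+\sigma)H\preceq(1+\theta)^2I$.
By Schur concavity,
\[
 |I+N|\ge\prod_{i\le q/2}(1-\sigma^2a_i^2)\ge1-\sigma^2\delta .
\]
The nonzero singular values of $\Theta$ come in pairs, so $|H|\ge(1+\theta^2)^2$.
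Hence $|\Gamma|\ge(1+\theta^2)^2-4\theta^2\delta\ge\{1+\theta^2(1-2\delta)\}^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ineq}}

Changing the sign of $\Omega$ if necessary, we assume $\eta\ge0$.
If $s\Omega=0$, then $Q\ge1$.
We therefore assume $s>0$ and $\Omega\ne0$.
Let
\[
 J=\begin{pmatrix}0&1\\-1&0\end{pmatrix},\qquad
 \tau=\frac{\sqrt5-1}{2}=0.6180\ldots,
\]
so that $\tau^2=1-\tau$ and $1+\tau=1/\tau$.

\medskip
\noindent\textit{Step 1: normalization.}
We have $\lambda=\|\Omega\|_{\rm op}\le\|\Omega\|/\sqrt2\le1$.
Replace $\Omega$ by $\Omega/\lambda$ and $\tanh\eta$ by $\lambda\tanh\eta$.
This keeps $(\tanh\eta)\Omega$ fixed and does not increase $c$.
It therefore does not increase
\[
 Q=1-|b|^2+c^2|b+(\tanh\eta)\Omega u|^2,
\]
and it suffices to treat the new $\Omega$ and $\eta$.
In a suitable orthonormal basis, $\Omega$ is the direct sum of blocks $\omega_jJ$ with $1=\omega_1\ge\omega_2\ge\dots\ge0$, together with a $1\times1$ zero block if $p$ is odd.
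The bound $\|(\tanh\eta)\Omega\|^2\le2$ still holds, and it now reads
\begin{align}
 s^2\sum_{j\ge2}\omega_j^2\le1.
 \label{eq:budget}
\end{align}

Let $k\ge1$ be the number of indices with $\omega_j^2>\tau$.
Separating the first $2k$ coordinates from the rest, write
\[
 \Omega=\Omega_1\oplus\Omega_2,\qquad
 B=\begin{pmatrix}B_1&B_{12}\\B_{12}^\top&B_2\end{pmatrix},\qquad F=sB_{12}.
\]
Put
\[
 r=\|\Omega_2\|_{\rm op}^2\le\tau,\quad \kappa=\frac1{1-r},\quad
 d_1=\|B_{12}\|^2,\quad d_2=\frac{\|B_2\|^2}{2},\quad d=d_1+d_2,\quad \varepsilon=\|F\|^2=s^2d_1 .
\]
Then $\|B_1\|^2/2=1-d$.
If $p=2k$, the second block is empty, its determinants equal one, and $r=d=0$.

\medskip
\noindent\textit{Step 2: reduction to a determinant.}
Since $c^2-s^2=1$, we can also write $Q=1-|\Omega u|^2+|sb+c\Omega u|^2$.
For $j\le k$ let $\nu_j=(1+s^2\omega_j^2)^{1/2}$, so that $\nu_j\ge c\,\omega_j$.
Take random signs $\zeta_j$ with means $c\,\omega_j/\nu_j$, and put $K=\bigoplus_{j\le k}\zeta_j\nu_jJ$.
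Then
\[
 E_\zeta[K]=c\Omega_1,\qquad K^\top K=I-\Omega_1^\top\Omega_1+c^2\Omega_1^\top\Omega_1 .
\]
Hence $Q=E_\zeta[Q_\zeta]$, where $u=(u_1,u_2)$ and
\[
 Q_\zeta(u)=u_2^\top(I-\Omega_2^\top\Omega_2)u_2+|sb+(K\oplus c\Omega_2)u|^2 .
\]
By convexity, it suffices to prove $E[Q_\zeta^{-(p-1)/2}]\le1$ for each fixed choice of signs.

For $z\in\R$ define
\[
 U(z)=sB+(K\oplus c\Omega_2)-zI=\begin{pmatrix}U_1&F\\F^\top&U_2\end{pmatrix},\qquad
 M(z)=\{0\oplus(I-\Omega_2^\top\Omega_2)\}+U(z)^\top U(z).
\]
Splitting $U(z)u$ into its components along and orthogonal to $u$ gives
\[
 u^\top M(z)u=Q_\zeta(u)+(z-s\,u^\top Bu)^2 .
\]
We raise both sides to the power $-p/2$ and integrate over $u$ and $z$.
Step 3 shows that $M(z)$ is positive definite, so (\ref{eq:sphere}) gives
\begin{align}
 E\left[Q_\zeta^{-(p-1)/2}\right]=\frac1{C_p}\int_{\R}|M(z)|^{-1/2}\,dz,\qquad
 C_p=\int_{\R}(1+z^2)^{-p/2}\,dz .
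 \label{eq:det}
\end{align}

\medskip
\noindent\textit{Step 3: factorization.}
The lower right block $M_{22}$ of $M$ is positive definite.
For $v=(v_1,v_2)$, minimization over $v_2$ gives
\[
 v^\top Mv\ge|U_1v_1+Fv_2|^2+\kappa^{-1}|v_2|^2\ge v_1^\top U_1^\top(I+\kappa FF^\top)^{-1}U_1v_1 .
\]
This is a lower bound for the Schur complement of $M_{22}$.
Therefore
\begin{align}
 |M|\ge\frac{|U_1|^2\,|M_{22}|}{|I+\kappa FF^\top|}.
 \label{eq:schur}
\end{align}

Let $\mu_j$ be the eigenvalues of $sB_1+K$, and put $g=\prod_{j\le2k}|\operatorname{Im}\mu_j|$.
Then
\[
 |U_1|^2=\prod_{j\le2k}\{(\operatorname{Im}\mu_j)^2+(z-\operatorname{Re}\mu_j)^2\}.
\]
If $k=1$, Lemma~\ref{lem:imag} gives $g\ge1+s^2d$.
If $k\ge2$, then $\tau s^2\le1$ by (\ref{eq:budget}), and $\nu_k^2-s^2(1-d)\ge1-\tau^2s^2+s^2d>0$.
Lemma~\ref{lem:imag} and $d\le1$ then give
\begin{align*}
 g&\ge(1+s^2)(1-\tau^2s^2+s^2d)=1+\tau s^2(1-\tau s^2)+s^2(1+s^2)d\\
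 &\ge1+s^2d\,(1+\tau+\tau s^2)\ge(1+s^2d)(1+\tau s^2d).
\end{align*}
In both cases,
\begin{align}
 g\ge(1+s^2d)\,\chi,\qquad
 \chi=\begin{cases}1&(k=1),\\1+\tau\varepsilon&(k\ge2).\end{cases}
 \label{eq:g}
\end{align}

Next let $\Theta=(\tanh\eta)\Omega_2$ and $Y=s(B_2+\Theta)$.
Expanding $U_2^\top U_2$ gives
\begin{align*}
 M_{22}&=F^\top F+I+(sB_2-zI)^2+c^2\Theta^\top\Theta+c^2[B_2,\Theta]\\
 &=F^\top F+\Gamma+(Y-zI)^\top(Y-zI),
\end{align*}
where $\Gamma=I+\Theta^\top\Theta+[B_2,\Theta]$.
By (\ref{eq:budget}) we have $rs^2\le1$, so $\theta=\|\Theta\|_{\rm op}$ satisfies
\[
 \theta^2=\frac{rs^2}{1+s^2}\le\frac r{1+r}\le\tau^2 .
\]
Lemma~\ref{lem:gamma} shows that $0\prec\Gamma\preceq\tau^{-2}I$ and
\begin{align}
 |\Gamma+F^\top F|^{1/2}=|\Gamma|^{1/2}|I+F\Gamma^{-1}F^\top|^{1/2}
 \ge\{1+\theta^2(1-2d_2)\}\,|I+\tau^2FF^\top|^{1/2}.
 \label{eq:gamma}
\end{align}

We apply Lemma~\ref{lem:triangular} to $M_{22}$ and substitute into (\ref{eq:schur}).
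There are $l_j>0$ and $z_j\in\R$, not depending on $z$, such that
\[
 |M(z)|\ge\frac{\prod_{j=1}^p\{l_j^2+(z-z_j)^2\}}{|I+\kappa FF^\top|}>0,\qquad
 \prod_{j=1}^pl_j=g\,|\Gamma+F^\top F|^{1/2}.
\]
Since $\int\{l^2+(z-z_j)^2\}^{-p/2}dz=C_p\,l^{1-p}$, H\"older's inequality with $p$ equal exponents and (\ref{eq:det}) give
\begin{align}
 E\left[Q_\zeta^{-(p-1)/2}\right]\le|I+\kappa FF^\top|^{1/2}\left(g\,|\Gamma+F^\top F|^{1/2}\right)^{-(p-1)/p}.
 \label{eq:holder}
\end{align}

\medskip
\noindent\textit{Step 4: the scalar inequality.}
We claim that
\begin{align}
 (1+s^2d)\{1+\theta^2(1-2d_2)\}\ge1+(1+r)\varepsilon .
 \label{eq:concave}
\end{align}
For fixed $d_1$, the left side is concave in $d_2\in[0,1-d_1]$.
Its values at the two endpoints are
\[
 1+\varepsilon+rs^2\,\frac{1+s^2d_1}{1+s^2}
 \qquad\text{and}\qquad
 1+(1-r)s^2+2r\varepsilon .
\]
Both are at least $1+(1+r)\varepsilon$ because $d_1\le1$, which proves the claim.
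By (\ref{eq:g})--(\ref{eq:concave}), it remains to show that
\begin{align}
 \{1+(1+r)\varepsilon\}\,\chi\,|I+\tau^2FF^\top|^{1/2}\ge|I+\kappa FF^\top|^{p/(2p-2)} .
 \label{eq:goal}
\end{align}
This is trivial if $p=2k$.
If $p=3$, then $r=0$ and $F$ has one column, so the right side is $(1+\varepsilon)^{3/4}$ and (\ref{eq:goal}) holds.
Two cases remain.

Suppose that $k=1$ and $p\ge4$.
Then $FF^\top$ is $2\times2$.
Put $1+t=|I+\kappa FF^\top|^{1/2}$, so that the right side of (\ref{eq:goal}) is at most $(1+t)^{4/3}$.
The arithmetic--geometric mean inequality gives $t\le\kappa\varepsilon/2$, and hence
\[
 (1+r)\varepsilon\ge2(1-r^2)t\ge2\tau t .
\]
The square root of the determinant is concave on $2\times2$ positive definite matrices, so
\[
 |I+\tau^2FF^\top|^{1/2}\ge1+\tau^2\kappa^{-1}t\ge1+\tau^4t .
\]
The left side of (\ref{eq:goal}) is therefore at least $(1+2\tau t)(1+\tau^4t)\ge1+1.38t+0.18t^2$.
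This suffices, because
\[
 (1+1.38t+0.18t^2)^3\ge1+4.1t+6.2t^2+4.1t^3+1.1t^4\ge(1+t)^4 .
\]

Suppose that $k\ge2$ and $p>2k$.
Then $p\ge5$ and $p/(2p-2)\le5/8$.
The function $\frac58\log(1+\kappa t)-\frac12\log(1+\tau^2t)$ is concave on $t\ge0$, because $\kappa\ge\tau^2$.
It is thus at most $(5\kappa/8-\tau^2/2)t$, and $\tau^2/2>0.19$.
Summing over the eigenvalues of $FF^\top$, we see that (\ref{eq:goal}) follows from
\begin{align}
 \log\{1+(1+r)\varepsilon\}+\log(1+\tau\varepsilon)\ge\left\{\frac5{8(1-r)}-0.19\right\}\varepsilon .
 \label{eq:last}
\end{align}
By (\ref{eq:budget}), $\varepsilon\le s^2\le1/(\tau+r)$.
The left side of (\ref{eq:last}) is concave in $\varepsilon$ and vanishes at zero, so it is enough to take $\varepsilon=1/(\tau+r)$.
The left side is then decreasing in $r\in[0,\tau]$, and its value at $r=\tau$ exceeds $\log3.46>1.2$.
The right side is at most $1.2$.
Indeed, the inequality
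\[
 \frac5{8(1-r)}-0.19\le1.2\,(\tau+r)
\]
holds at $r=0$, where it reads $0.435\le0.741\ldots$, and at $r=\tau$, where it reads $1.446\ldots\le1.483\ldots$.
It holds in between by convexity.
This completes the proof of Theorem~\ref{thm:ineq}.
\qed

\medskip
The inequality is sharp for every $p$ and $\eta$.
If $B=\mathrm{diag}(1,-1,0,\dots,0)$ and $\Omega=J\oplus0$, then $Q_\zeta=Q$ almost surely and $|M(z)|=(1+z^2)^p$, so (\ref{eq:det}) gives equality.

\section{Optimality of the exponent}
\label{sec:opt}

We now consider the class of priors $\pi_\gamma=f^\gamma\pi_J$ $(\gamma\in\R)$, which contains $\pi_0=\pi_J$ and $\pi_1=\pi_S$.

\begin{cor}
Theorem~\ref{thm:main} holds with $\pi_\gamma$ in place of $\pi_S$ whenever $0<\gamma\le1$.
\end{cor}

\begin{proof}
By Jensen's inequality, (\ref{eq:mean}) holds for $f^\gamma$.
The rest of the proof is unchanged.
\end{proof}

To compare the exponents, we use the expansion of \cite{komaki2006},
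\[
 \mathcal R_{n,1}(\Sigma,\pi_J)-\mathcal R_{n,1}(\Sigma,\pi_\gamma)=\frac{\Psi_\gamma(\Sigma)}{n^2}+\mathrm o(n^{-2}),
 \qquad \Psi_\gamma=-2f^{-\gamma/2}\Delta f^{\gamma/2},
\]
where $\Delta$ is the Laplace--Beltrami operator of the Fisher metric.
In the full circulant model and the exchangeable model, \cite{okudo2025} showed that the exponent corresponding to $\gamma=1$ is optimal in limits along rays.
In the unrestricted model, this exponent maximizes the infimum of the gain over the whole parameter space.

\begin{thm}
Let $p\ge2$. Then
\[
 \inf_\Sigma\Psi_1(\Sigma)=\frac{p(p-1)}4,
 \qquad
 \inf_\Sigma\Psi_\gamma(\Sigma)\le\gamma(2-\gamma)\frac{p(p-1)}4\quad(\gamma\in\R).
\]
In particular, $\gamma=1$ is the unique maximizer of $\inf_\Sigma\Psi_\gamma(\Sigma)$.
\end{thm}

\begin{proof}
Let $\psi=-\log f$, so that $\Psi_\gamma=\gamma\Delta\psi-\gamma^2|\nabla\psi|^2/2$.
It suffices to show that
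\begin{align}
 |\nabla\psi|^2\le\Delta\psi,\qquad \Delta\psi\ge p(p-1)/2,
 \label{eq:two}
\end{align}
and that $|\nabla\psi|^2$ and $\Delta\psi$ both tend to $p(p-1)/2$ along some sequence.

Around $\Sigma=LL^\top$ we use the coordinates $H\mapsto Le^{2H}L^\top$, where $H$ is symmetric.
Up to a factor $\sqrt2$, these are normal coordinates for the Fisher metric.
At $H=0$, the quantities $\Delta\psi$ and $|\nabla\psi|^2$ are thus one half of their Euclidean counterparts in $H$.
Since $f$ is unchanged by scalar multiplication of $\Sigma$, Taylor expansion shows that the left side of (\ref{eq:mean}) equals
\[
 f+\frac{2\eta^2}{p(p+2)}\Delta f+\mathrm o(\eta^2).
\]
Hence $\Delta f\le0$, which is the first inequality in (\ref{eq:two}).

Choose a basis $X_a=B_a+\Omega_a$ $(a=1,\dots,p-1)$ of $\{L^{-1}D_\xi L:\xi\perp\mathbf 1\}$ whose symmetric parts $B_a$ are orthonormal.
By (\ref{eq:form}), $2\psi$ is, up to a constant, the logarithm of the Gram determinant of the symmetric parts of $e^{-H}X_ae^H$.
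These are $B_a+[\Omega_a,H]+\frac12[[B_a,H],H]+\mathrm O(\|H\|^3)$.
The quadratic term of $\psi$ is therefore
\[
 \frac12\sum_a\|[B_a,H]\|^2+\frac12\sum_a\|[\Omega_a,H]\|^2-\frac14\|C+C^\top\|^2,
 \qquad C_{ab}=\langle B_a,[\Omega_b,H]\rangle .
\]
We obtain $\Delta\psi$ by summing this over an orthonormal basis of symmetric matrices $H$.
The first term contributes $p(p-1)/2$, because $\sum_H\|[B,H]\|^2=p\|B\|^2$ for traceless symmetric $B$.

The $X_a$ commute, so $[\Omega_a,B_b]=[\Omega_b,B_a]$.
Thus $\langle[\Omega_a,B_b],B_e\rangle$ is symmetric in $(a,b)$ and antisymmetric in $(b,e)$, and hence zero.
The skew-adjoint map $H\mapsto[\Omega_b,H]$ therefore sends the span of the $B_a$ into its orthogonal complement.
It follows that
\[
 \frac12\sum_{b}\sum_H\|[\Omega_b,H]\|^2\ge\sum_{a,b}\|[\Omega_b,B_a]\|^2=\sum_H\|C\|^2\ge\frac14\sum_H\|C+C^\top\|^2 .
\]
This proves the second inequality in (\ref{eq:two}).

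Finally, let $v=\mathbf 1/\sqrt p$ and $L=vv^\top+t(I-vv^\top)$ with $t\downarrow0$.
The correlation matrix is then exchangeable, and the common correlation tends to one.
For an orthonormal basis $\xi_a$ of $\mathbf 1^\perp$, we have $t\sqrt p\,L^{-1}D_{\xi_a}L\to\xi_av^\top$.
The limits have linearly independent symmetric parts.
The derivatives of $\psi$ at $H=0$ therefore converge to those of
\begin{align*}
 \frac12\log\left|\bigl((\xi_a^\top e^{-2H}\xi_b)(v^\top e^{2H}v)\bigr)_{a,b}\right|
 &=\frac p2\log(v^\top e^{2H}v)-\tr H\\
 &=p\,v^\top Hv-\tr H+p\,|(I-vv^\top)Hv|^2+\mathrm O(\|H\|^3).
\end{align*}
Hence $|\nabla\psi|^2\to\|pvv^\top-I\|^2/2=p(p-1)/2$ and $\Delta\psi\to p(p-1)/2$.
\end{proof}

\begin{thebibliography}{99}

\bibitem[Bhatia(1997)]{bhatia1997}
R.~Bhatia.
\newblock \emph{Matrix Analysis}.
\newblock Springer, New York, 1997.

\bibitem[Chang and Eaves(1990)]{chang1990}
T.~Chang and D.~Eaves.
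\newblock Reference priors for the orbit in a group model.
\newblock \emph{Annals of Statistics}, 18:1595--1614, 1990.

\bibitem[George et~al.(2006)]{george2006}
E.~I. George, F.~Liang, and X.~Xu.
\newblock Improved minimax predictive densities under Kullback--Leibler loss.
\newblock \emph{Annals of Statistics}, 34:78--91, 2006.

\bibitem[Komaki(2002)]{komaki2002}
F.~Komaki.
\newblock Bayesian predictive distribution with right invariant priors.
\newblock \emph{Calcutta Statistical Association Bulletin}, 52:171--180, 2002.

\bibitem[Komaki(2006)]{komaki2006}
F.~Komaki.
\newblock Shrinkage priors for Bayesian prediction.
\newblock \emph{Annals of Statistics}, 34:808--819, 2006.

\bibitem[Komaki(2009)]{komaki2009}
F.~Komaki.
\newblock Bayesian predictive densities based on superharmonic priors for the 2-dimensional Wishart model.
\newblock \emph{Journal of Multivariate Analysis}, 100:2137--2154, 2009.

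\bibitem[Marshall et~al.(2011)]{marshall2011}
A.~W. Marshall, I.~Olkin, and B.~C. Arnold.
\newblock \emph{Inequalities: Theory of Majorization and Its Applications}.
\newblock Springer, New York, 2nd edition, 2011.

\bibitem[Massey et~al.(2021)]{massey2021}
P.~Massey, D.~Stojanoff, and S.~Z\'arate.
\newblock The spectral spread of Hermitian matrices.
\newblock \emph{Linear Algebra and its Applications}, 616:19--44, 2021.

\bibitem[Oda and Komaki(2023)]{oda2023}
H.~Oda and F.~Komaki.
\newblock Enriched standard conjugate priors and the right invariant prior for Wishart distributions.
\newblock \emph{Journal of Multivariate Analysis}, 193:105105, 2023.

\bibitem[Okudo and Sei(2025)]{okudo2025}
M.~Okudo and T.~Sei.
\newblock Shrinkage priors for circulant correlation structure models.
\newblock arXiv:2504.12615, 2025.

\bibitem[Sei and Komaki(2022)]{sei2022}
T.~Sei and F.~Komaki.
\newblock A correlation-shrinkage prior for Bayesian prediction of the two-dimensional Wishart model.
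\newblock \emph{Biometrika}, 109:1173--1180, 2022.

\bibitem[Yang and Berger(1994)]{yang1994}
R.~Yang and J.~O. Berger.
\newblock Estimation of a covariance matrix using the reference prior.
\newblock \emph{Annals of Statistics}, 22:1195--1211, 1994.

\end{thebibliography}

\end{document}
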